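# Finding the Interpolative Convex Rank of Subset Smoothed Data is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of vertices of a Latent $k$-Polytope (LkP) is known to equal, under standard assumptions, the Interpolative Convex Rank (ICR) of the *subset smoothed data matrix* at a suitable tolerance. This paper asks how hard it is to compute that rank from the data at a given tolerance, and shows that the problem is NEXP-complete. Hence it has no polynomial time algorithm, and this conclusion needs no unproven hypothesis. Approximating the rank within a polynomial factor is also NEXP-hard, even for data satisfying the standard assumptions, at a tolerance only a constant factor below the one that reveals $k$. The proof also shows that approximating a parallelepiped by a polytope with the fewest vertices is NEXP-hard.

## 1. Introduction

Topic models, mixed membership block models and clustering share a geometric description, the Latent $k$-Polytope (Bhattacharyya & Kannan, 2020). Hidden points lie in a polytope with $k$ vertices, and perturbed copies of them are observed as the $n$ columns of a matrix $\mathbf A$. A single column may be far from the polytope, but an average of $\delta n$ columns is close to it. These averages are the columns of the subset smoothed matrix $\widetilde{\mathbf A}$.

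(Bhattacharyya et al., 2021) defined $\mathtt{ICR}(\varepsilon,\widetilde{\mathbf A})$ as the least number of such averages whose convex hull comes within $\varepsilon$ of all the others. They proved that it equals $k$ for a suitable $\varepsilon$. They also observed that no efficient algorithm for it is known, and went on to find $k$ by other means under stronger assumptions.

This paper determines the complexity of the rank itself. Although $\widetilde{\mathbf A}$ has exponentially many columns, their hull is simply
$$\Big\{\mathbf Ax:\ \sum_jx_j=1,\ 0\le x_j\le 1/(\delta n)\Big\}.$$
One can optimize a linear function over it by sorting, and project onto it by convex programming. It is therefore natural to ask whether its ICR can also be found, or at least estimated, without writing $\widetilde{\mathbf A}$ down. We prove that it cannot.

**Contributions:** Our results hold for a fixed smoothing parameter $\delta$.

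- Deciding whether $\mathtt{ICR}(\varepsilon,\widetilde{\mathbf A})\le t$ is NEXP-complete. For some $c>0$, approximating the rank within a factor $s^c$ on inputs of length $s$ needs deterministic time $2^{s^c}$ (Theorem 1, Corollary 2).
- Approximation within any constant factor remains NEXP-hard if the tolerance is relaxed by a small constant factor and the approximating points are arbitrary. The same holds for parallelepipeds (Theorem 3).
- Hardness persists under the standard assumptions, at a tolerance proportional to the noise level. For $k=1$ and $\delta=1/2$ we find the exact threshold (Theorem 11).
- For $t$ in unary the problem is $\Sigma_2^p$-complete, already when $t=1$ (Theorem 12).

## 2. Preliminaries and Problem Definition

**Notation:** We write $[n]=\{1,\dots,n\}$, $|v|$ for the Euclidean norm, $\|\mathbf B\|$ for the spectral norm, and $e_i$ for the standard basis vectors. The convex hull of a set, or of the columns of a matrix, is $\mathsf{CH}(\cdot)$. The Hausdorff distance is $\mathsf{dist}(\cdot,\cdot)$. The *zonotope* generated by $z_1,\dots,z_{n_0}$ is $\{\sum_i\lambda_iz_i:|\lambda_i|\le1\}$. It is the hull of the *signed sums* $\sum_i\pm z_i$.

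### 2.1. Review of ICR and Problem Statement

**Definition 1.** *$\mathtt{ICR}(\varepsilon,\mathbf C)$ is the least size of a set $X$ of columns of $\mathbf C$ with $\mathsf{dist}(\mathsf{CH}(X),\mathsf{CH}(\mathbf C))\le\varepsilon$. When $X$ may consist of arbitrary points, the least size is denoted $\mathtt{CR}(\varepsilon,\mathbf C)$. Thus $\mathtt{CR}\le\mathtt{ICR}$.*

**Definition 2.** *Let $\mathbf A$ have $n$ columns, with $\delta n$ an integer. The matrix $\widetilde{\mathbf A}$ has one column for each set of $\delta n$ columns of $\mathbf A$, equal to their average.*

In an LkP, the columns of a latent matrix $\mathbf P$ lie in a polytope with vertices $M_1,\dots,M_k$, and $\sigma=\|\mathbf A-\mathbf P\|/\sqrt n$. The *standard assumptions* with parameter $\rho$ are the following.

- **Separation:** each vertex is at distance at least $7\rho$ from the hull of the other vertices.
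- **Proximity:** each vertex is within $\rho/30$ of the average of some $\delta n$ columns of $\mathbf P$.
- **Bounded perturbation:** $\sigma/\sqrt\delta\le\rho/36$.

Theorem 1 of (Bhattacharyya et al., 2021) states that they imply $\mathtt{ICR}(\rho/3,\widetilde{\mathbf A})=k$.

**Definition 3.** (Smoothed-ICR) *Fix a rational $\delta\in(0,1)$. Given a rational matrix $\mathbf A$, a rational $\varepsilon>0$ and an integer $t$ in binary, decide whether $\mathtt{ICR}(\varepsilon,\widetilde{\mathbf A})\le t$.*

### 2.2. Probabilistically Checkable Proofs

We use two published results. The first is the PCP theorem for NEXP (Babai et al., 1991; Arora et al., 1998; see Arora & Barak, 2009, Chapter 11), written as a two-prover game and repeated $O(\log h)$ times in parallel (Raz, 1998).

**Fact A.** *Let $\mathcal L\in\mathrm{NEXP}$. Given a string $I$ and an integer $h\ge2$, one can compute in time $\mathrm{poly}(|I|,h)$ an alphabet $\Sigma$ of size $h^{O(1)}$, circuits for two question maps $Q_1,Q_2$ on a set $\{0,1\}^\ell$, and a circuit deciding which pairs in $\Sigma^2$ are accepted on $\omega\in\{0,1\}^\ell$, with the following property. If $I\in\mathcal L$, there are maps $F_1,F_2$ such that $(F_1(Q_1(\omega)),F_2(Q_2(\omega)))$ is accepted on every $\omega$. If $I\notin\mathcal L$, any two maps succeed on at most a $1/h$ fraction of the $\omega$.*

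The second is the assignment tester of (Dinur, 2007, Section 9), with each of its constant-size constraints rewritten as a bounded number of clauses.

**Fact B.** *There are a rational constant $\kappa\in(0,1]$ and a polynomial time algorithm which turns a satisfiable circuit $\Phi$ into a CNF formula $\Psi$, on the input variables of $\Phi$ and further variables, with three distinct variables per clause. Every input accepted by $\Phi$ extends to an assignment satisfying $\Psi$. If an assignment violates a fraction $\lambda$ of the clauses, then it differs from some accepted input on at most a fraction $\lambda/\kappa$ of the input variables.*

Truth values are written as $\pm1$.

### 2.3. Related Literature: approximating a polytope with few vertices

For an explicit list of points, finding a nested polytope with the fewest vertices is NP-hard in three dimensions (Das & Goodrich, 1997) and $\exists\mathbb R$-complete in general (Dobbins et al., 2019). The ICR of an explicit matrix is studied, under other names, by (Blum et al., 2019), who give approximation algorithms building on (Clarkson, 1993), and by (Van Buskirk et al., 2017), who prove conditional hardness.

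When the vertices are not listed, it is NP-hard to maximize the norm over a parallelepiped (Bodlaender et al., 1990) or to evaluate a Hausdorff distance (König, 2014). Norm maximization over zonotopes is W[1]-hard (Das et al., 2026; Dewasurendra & Jayawardhana, 2026). All these problems lie in PSPACE, so none is known to lie outside P. On the positive side, (Bhattacharyya et al., 2023) learn polytopes with few vertices from approximate optimization oracles.

NP-complete problems typically become NEXP-complete when their input is described by a circuit (Papadimitriou & Yannakakis, 1986). That principle does not apply directly here. We cannot select columns of $\widetilde{\mathbf A}$ by a circuit: every average must be approximated, and every average may be used.

Our proof borrows several ideas. Lemma 4 adapts the set cover reduction of (Lund & Yannakakis, 1994). Projecting a cube onto a subspace of constraints is familiar from hardness proofs for Grothendieck-type problems (Briët et al., 2017). Hiding a bit in random shares is standard in cryptography (Ishai et al., 2003), and inequality (5) below is the usual Johnson bound argument.

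## 3. Hardness of finding ICR from data: A reduction through zonotopes

We now state the main result.

**Theorem 1.** *Fix $\mathcal L\in\mathrm{NEXP}$ and a rational $\delta\in(0,1)$. There are a constant $C$ and a deterministic algorithm which, given a string $I$ and an integer $g\ge2$, runs in time $\mathrm{poly}(|I|,g)$ and outputs $\mathbf A,\varepsilon,t$ such that*

1. *if $I\in\mathcal L$, then $\mathtt{ICR}(\varepsilon,\widetilde{\mathbf A})\le t$;*
2. *if $I\notin\mathcal L$, then $\mathtt{CR}\big((1+g^{-C})\varepsilon,\widetilde{\mathbf A}\big)>gt$.*

*The entries of $\mathbf A$, and $\varepsilon$, are non-negative integers bounded by $\mathrm{poly}(|I|,g)$.*

**Corollary 2.** *Smoothed-ICR is NEXP-complete, and so is not in P or even in NP. Further, there is $c>0$ such that no deterministic algorithm, running in time $O(2^{s^c})$ on inputs $(\mathbf A,\varepsilon)$ of length $s$, always returns a number between $\mathtt{ICR}((1+1/s)\varepsilon,\widetilde{\mathbf A})$ and $s^c\,\mathtt{ICR}(\varepsilon,\widetilde{\mathbf A})$.*

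Both are derived in Section 3.5 from the following statement about parallelepipeds.

**Theorem 3.** *Fix $\mathcal L\in\mathrm{NEXP}$. There is a constant $C$ such that, given $I$ and $g\ge2$, one can compute in time $\mathrm{poly}(|I|,g)$ positive integers $\varepsilon,t$ and linearly independent integer vectors $z_1,\dots,z_{n_0}$, generating a zonotope $Z$, such that*

1. *if $I\in\mathcal L$, some set $X$ of at most $t$ signed sums has $\mathsf{dist}(\mathsf{CH}(X),Z)\le\varepsilon$;*
2. *if $I\notin\mathcal L$, every set $X$ of at most $gt$ points has $\mathsf{dist}(\mathsf{CH}(X),Z)>(1+g^{-C})\varepsilon$.*

*The entries of the $z_i$, and $\varepsilon$, are bounded by $\mathrm{poly}(|I|,g)$ in absolute value.*

**Remarks:** The proof has an upper bound part (Lemma 7) and a lower bound part (Lemma 8). We start from a covering problem on exponentially many tuples, and build a zonotope which is the sum of a projected cube and a very large box.

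The long vertices of the projected cube encode the tuples, and only these vertices are hard to approximate. Each carries a visible codeword for its tuple, and a proof that the tuple is legal. The proof is split into random shares, so an approximating point gains nothing by aiming at it.

The box forces every one of its corners to solve the covering problem separately. It also allows the hull to use the part of a point that matches a tuple in one position, without paying for the positions that do not match.

A polynomial factor is the most one can expect here. Suppose the columns of $\mathbf A$ have length at most $r$. Applied to $\widetilde{\mathbf A}$, Lemma 3.3 of (Blum et al., 2019) achieves tolerance $(1+\mu)\varepsilon$ and factor $O(nr^2/(\mu\varepsilon)^2)$ in exponential time. So the gap in Theorem 1 cannot be made superpolynomial unless EXP = NEXP.

### 3.1. A Covering Problem

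We call strings in $\{0,1\}^m$ *names*, and consider tuples $\mathbf v=(v_1,\dots,v_q)$ of names. A circuit *describes* a set $E$ of tuples if $E$ consists of the tuples it accepts together with some witness string. The next lemma is proved in the supplementary material.

**Lemma 4.** *Given $I$ and $h\ge2$, one can compute in time $\mathrm{poly}(|I|,h)$ integers $q\le h^{O(1)}$, $m$ and $T\ge 2$, and a circuit describing a non-empty set $E\subseteq(\{0,1\}^m)^q$, such that the following hold.*

(a) *If $I\in\mathcal L$, there is a set $\mathcal T$ of at most $T$ tuples such that every $\mathbf v\in E$ agrees in some position with some member of $\mathcal T$.*

(b) *If $I\notin\mathcal L$, then for all sets of names $C_1,\dots,C_q$ with $\sum_j|C_j|\le hqT$, there are sets of names $U_1,\dots,U_q$ with*
$$U_j\cap C_j=\emptyset,\qquad |U_j|^2\ge h^2q^6T,\qquad U_1\times\dots\times U_q\subseteq E.$$

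### 3.2. Construction of the Zonotope

**Parameters.** Put $\eta=\kappa/6400$, $\gamma=\eta/24$ and $h=\lceil120g/\gamma^2\rceil$, and apply Lemma 4. Choose a power of two $b$, at least the witness length, and an integer $R$, both polynomially bounded, with
$$b\ge120q^3m/\gamma^2,\qquad R>16200\,q^2\gamma^{-2}\ln(gT).\tag{1}$$

**Encoding of tuples.** Read a name $v$ as a polynomial of degree less than $m$ over the field $\mathbb F_b$, with coefficients in $\{0,1\}$. Distinct names agree at fewer than $m$ points. Let $H_\alpha$, $\alpha\in\mathbb F_b$, be distinct rows of the Sylvester–Hadamard matrix of order $2b$, other than the all-ones row. They are orthogonal $\pm1$ vectors, each with sum zero.

A *location* is a pair $(j,\theta)\in[q]\times\mathbb F_b$. A tuple $\mathbf v$ is encoded by the bits
$$\beta_{j,\theta,i}=H_{v_j(\theta)}(i),\qquad i\in[2b].$$
Let $\Phi$ be a polynomial size circuit which takes bits $\beta$ and a witness, and checks that $\beta$ encodes a tuple which that witness places in $E$. The bits $\beta$ form at least half of its input. Let $\Psi$ be the formula given by Fact B.

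**Cells.** Let $\mathcal I=\{\pm1,\dots,\pm R\}$. We introduce real *master variables* of two kinds:

- a variable $p_{j,\theta,i}$ for each bit $\beta_{j,\theta,i}$;
- two *shares* $s_{\chi,r},s'_{\chi,r}$ for each variable $\chi$ of $\Psi$ and each $r\in\mathcal I$.

The product of the two shares is meant to be the value of $\chi$.

There is one *cell* for each choice of a location $(j,\theta)$, indices $i_1,i_2\in[2b]$, a clause of $\Psi$, and $r_1,r_2,r_3\in\mathcal I$. Each cell has 31 coordinates of its own, in two parts.

*The link part* has copies $p_1,p_2$ of $p_{j,\theta,i_1},p_{j,\theta,i_2}$, copies $s_1,s_1'$ of the shares indexed by $(\beta_{j,\theta,i_1},r_1)$, copies $s_2,s_2'$ of the shares indexed by $(\beta_{j,\theta,i_2},r_2)$, and three slack coordinates. Its equation is
$$p_1+p_2+s_1+s_1'+s_2+s_2'=2(a_1+a_2+a_3).\tag{2}$$
For $\pm1$ values on the left, it has a solution with $\pm1$ slacks exactly when the left side is in $\{\pm2,\pm6\}$. This says that $p_1p_2=(s_1s_1')(s_2s_2')$.

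*The clause part* has a vector $o\in\Re^6$ of copies of the shares indexed by $(\chi_1,r_1),(\chi_2,r_2),(\chi_3,r_3)$, where $\chi_1,\chi_2,\chi_3$ are the variables of the clause. It also has 16 slack coordinates. The eight vectors in $\{\pm1\}^6$ whose three products violate the clause form four pairs $\pm o^{(1)},\dots,\pm o^{(4)}$. The equations are
$$o\cdot o^{(l)}=a_{l1}+a_{l2}+a_{l3}+a_{l4},\qquad l\in[4].\tag{3}$$
For $o\in\{\pm1\}^6$, they have a solution with $\pm1$ slacks exactly when no left side is $\pm6$. This says that the products satisfy the clause.

Let $D$ be the number of cells, $N=31D$ and $\nu=13D/(6q)$. Since $\nu\ge R$, we have
$$q\nu\le N\le15q\nu,\qquad \eta\nu>32.\tag{4}$$
Let $V\subseteq\Re^N$ be the subspace on which all copies of each master variable are equal and all equations (2) and (3) hold. Let $\mathbf G$ be the orthogonal projection onto $V$. It is a rational matrix, computable in polynomial time.

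**The box.** For a location $(j,\theta)$ and $\alpha\in\mathbb F_b$, define $f_{j,\theta,\alpha}\in\Re^N$ as follows. In each cell at that location, set
$$p_1=H_\alpha(i_1),\qquad p_2=H_\alpha(i_2),\qquad a_1=a_2=a_3=(p_1+p_2)/6.$$
All other coordinates are zero. Let $\mathcal F$ be the set of these $qb^2$ vectors.

**Claim 5.** *The vectors in $\mathcal F$ lie in $V$, are pairwise orthogonal, and have squared length $\nu/b\ge1$.*

*Proof.* Membership in $V$ is immediate, and different locations have disjoint supports. At one location, a cell contributes
$$H_\alpha(i_1)H_{\alpha'}(i_1)+H_\alpha(i_2)H_{\alpha'}(i_2)+\tfrac1{12}\big(H_\alpha(i_1)+H_\alpha(i_2)\big)\big(H_{\alpha'}(i_1)+H_{\alpha'}(i_2)\big)$$
to $f_{j,\theta,\alpha}\cdot f_{j,\theta,\alpha'}$. The average over $i_1,i_2$ is $13/6$ if $\alpha=\alpha'$, and $0$ otherwise. Each location has $D/(qb)$ cells. ☐

Put $\Lambda=2bN^2$ and $t=2^{|\mathcal F|}T$, and define
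$$\mathrm{Box}=\Big\{\Lambda\sum_{f\in\mathcal F}\lambda_ff:|\lambda_f|\le1\Big\},\qquad Z_0=\mathrm{Box}+\mathbf G[-1,1]^N.$$
We regard $Z_0$ as the zonotope generated by the vectors $\Lambda f$ together with six copies of each $\mathbf Ge_i/6$.

For a sign vector $y\in\{\pm1\}^{\mathcal F}$, a name $v$ and a tuple $\mathbf v$, write
$$F^y=\sum_fy_ff,\qquad \phi^y_j(v)=\sum_{\theta}y_{j,\theta,v(\theta)}\,f_{j,\theta,v(\theta)},\qquad \phi^y(\mathbf v)=\sum_j\phi_j^y(v_j).$$
The vector $\phi^y(\mathbf v)$ lies in $V$ and has entries in $\{0,\pm\frac13,\pm1\}$. Hence $\Lambda F^y+\phi^y(\mathbf v)$ is a signed sum of the generators.

### 3.3. Upper Bound Proof

We first show that a vertex of the cube which is close to $V$ nearly encodes a tuple of $E$.

**Claim 6.** *Let $w\in\{\pm1\}^N$ and $\Delta=|w-\mathbf Gw|^2$. There are $\mathbf v\in E$ and signs $\zeta_{j,\theta}$ such that, for every $j$, the vector $\psi_j=\sum_\theta\zeta_{j,\theta}f_{j,\theta,v_j(\theta)}$ satisfies*
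$$w\cdot\psi_j\ge\tfrac34\nu-1600\Delta/\kappa.$$

*Proof.* Give each master variable the sign of its common value in $\mathbf Gw$, breaking ties arbitrarily. Call a cell *clean* if the restriction of $w-\mathbf Gw$ to it has length less than $1/5$. The fraction of unclean cells is at most $\lambda:=25\Delta/D$.

In a clean cell, the copies in $w$ equal their master variables. Also, the equations (2) and (3) have integer coefficient vectors of length less than 5, and $\mathbf Gw$ satisfies them. So $w$ satisfies them exactly in a clean cell.

Choose $r(\chi)\in\mathcal I$ independently and uniformly for each variable $\chi$, and set $\pi(\chi)=s_{\chi,r(\chi)}s'_{\chi,r(\chi)}$. The expected fraction of clauses violated by $\pi$ is at most $\lambda$. So is the expected fraction of quadruples $(j,\theta,i_1,i_2)$ which fail
$$p_{j,\theta,i_1}\,p_{j,\theta,i_2}=\pi(\beta_{j,\theta,i_1})\,\pi(\beta_{j,\theta,i_2});$$
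note that this identity always holds when $i_1=i_2$. Fix $\pi$ for which the two fractions sum to at most $2\lambda$.

By Fact B, the bits $\pi(\beta)$ differ from the encoding of some $\mathbf v\in E$ in at most a fraction $4\lambda/\kappa$ of places. At each location, choose the $i_2$ with the fewest failures and put $\zeta_{j,\theta}=p_{j,\theta,i_2}\pi(\beta_{j,\theta,i_2})$. Then
$$p_{j,\theta,i}=\zeta_{j,\theta}H_{v_j(\theta)}(i)$$
for all but a fraction $2\lambda+4\lambda/\kappa\le6\lambda/\kappa$ of the triples $(j,\theta,i)$. Call a cell *good* if it is clean and this equality holds for both $i_1$ and $i_2$. At most $13\lambda D/\kappa=325\Delta/\kappa$ cells are not good.

Consider the $D/q$ cells in position $j$. By (2), a good one contributes
$$2+\tfrac1{12}(p_1+p_2)(p_1+p_2+s_1+s_1'+s_2+s_2')\ge\tfrac53$$
to $w\cdot\psi_j$. Any cell contributes at least $-3$. Therefore
$$w\cdot\psi_j\ge\frac{5D}{3q}-\frac{14}3\cdot\frac{325\Delta}\kappa\ge\frac34\nu-\frac{1600\Delta}\kappa.\qquad ☐$$

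**Lemma 7.** *If $I\in\mathcal L$, some set $X$ of at most $t$ signed sums has $\mathsf{dist}(\mathsf{CH}(X),Z_0)^2\le N-\eta\nu$.*

*Proof.* Take $\mathcal T$ from Lemma 4(a), and let
$$X=\{\Lambda F^y+\phi^y(\mathbf v'):\ y\in\{\pm1\}^{\mathcal F},\ \mathbf v'\in\mathcal T\}\subseteq Z_0.$$
For fixed $\mathbf v'$, these points are the vertices of an enlarged copy of Box. In it, the coefficients of the vectors $f_{j,\theta,v'_j(\theta)}$ range over $[-\Lambda-1,\Lambda+1]$. In particular, $\mathrm{Box}\subseteq\mathsf{CH}(X)$.

Distance to $\mathsf{CH}(X)$ is a convex function. So it suffices to treat points $c+\mathbf Gw$ with $c\in\mathrm{Box}$ and $w\in\{\pm1\}^N$. With $\Delta$ as above, $|\mathbf Gw|^2=N-\Delta$. If $\Delta\ge\eta\nu$, the point $c$ is close enough.

Otherwise, apply Claim 6, and choose $j$ and $\mathbf v'\in\mathcal T$ with $v_j=v_j'$. Then $c+\psi_j/2$ lies in the enlarged box of $\mathbf v'$. We have $\psi_j\in V$, $|\psi_j|^2=\nu$ and $w\cdot\psi_j\ge\nu/2$. Hence
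$$|\mathbf Gw-\psi_j/2|^2\le N-w\cdot\psi_j+\nu/4\le N-\nu/4\le N-\eta\nu.\qquad ☐$$

### 3.4. Lower Bound Proof

We now allow the approximating points to lie anywhere.

**Lemma 8.** *If $I\notin\mathcal L$, every $X\subseteq\Re^N$ with $|X|\le gt$ has $\mathsf{dist}(\mathsf{CH}(X),Z_0)^2\ge N-\eta\nu/2$.*

The proof finds a corner of the box which receives few points, then a tuple which those points miss, and finally shares which hide the proof for that tuple.

*Proof.* We may assume that every point of $X$ is within $\sqrt N$ of $Z_0$. For each $x\in X$, fix a representation
$$x=\Lambda\sum_f\lambda_f(x)f+\xi(x),\qquad|\lambda_f(x)|\le1,\quad|\xi(x)|\le2\sqrt N.$$
Assign $x$ to the sign vector of $\lambda(x)$, counting $0$ as positive. Some sign vector $y$ receives at most $gT$ points. Fix this $y$, drop it from the superscripts, and let $\Xi$ be the set of vectors $\xi(x)$ for the points assigned to it.

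**Claim 9.** *There is $\mathbf v\in E$ with $\xi\cdot\phi(\mathbf v)\le2\gamma\nu$ for all $\xi\in\Xi$.*

*Proof.* The vectors $\phi_j(v)$ have squared length $\nu$. Those of two distinct pairs $(j,v)$ have inner product at most $\nu m/b$. By (4), $|\xi|^2\le60q\nu$.

Suppose $\mu\ge\gamma/q$ and $L$ pairs satisfy $\xi\cdot\phi_j(v)\ge\mu\nu$. Applying Cauchy–Schwarz to $\xi$ and the sum of their vectors gives
$$(L\mu\nu)^2\le60q\nu\,(L\nu+L^2\nu m/b).$$
By (1), $60qm/b\le\mu^2/2$, so
$$L\le120q/\mu^2.\tag{5}$$

Call $(j,v)$ *strong* for $\xi$ if $\xi\cdot\phi_j(v)\ge\gamma\nu$, and *noticeable* for $\xi$ if $\xi\cdot\phi_j(v)\ge\gamma\nu/q$. Let $C_j$ be the set of names $v$ such that $(j,v)$ is strong for some $\xi\in\Xi$. By (5), $\sum_j|C_j|\le hqT$. Take the sets $U_j$ of Lemma 4(b), and choose $\mathbf v$ uniformly from their product. Then $\mathbf v\in E$, and no pair $(j,v_j)$ is strong.

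Again by (5), each $\xi$ has at most $hq^3/g$ noticeable pairs. So the probability that two of the pairs $(j,v_j)$ are noticeable for the same $\xi\in\Xi$ is at most
$$gT\cdot\frac12\Big(\frac{hq^3}g\Big)^2\cdot\frac1{h^2q^6T}<1.$$
Fix $\mathbf v$ for which this does not happen. In each sum $\sum_j\xi\cdot\phi_j(v_j)$, all terms are below $\gamma\nu$, and all but one are below $\gamma\nu/q$. ☐

**Claim 10.** *There is $w\in V\cap\{\pm1\}^N$ with $y_f(w\cdot f)\ge0$ for all $f\in\mathcal F$, and $\xi\cdot w\le3\gamma\nu$ for all $\xi\in\Xi$.*

*Proof.* Take $\mathbf v$ from Claim 9, and an assignment $\pi$ which satisfies $\Psi$ and extends the encoding of $\mathbf v$. Set
$$p_{j,\theta,i}=y_{j,\theta,v_j(\theta)}H_{v_j(\theta)}(i).$$
For $r\in[R]$, choose the $s_{\chi,r}$ as independent uniform signs, and put $s_{\chi,-r}=-s_{\chi,r}$. For all $r\in\mathcal I$, put $s'_{\chi,r}=\pi(\chi)s_{\chi,r}$. Every equation (2) and (3) now has a solution with $\pm1$ slacks. Choose one uniformly, using an independent random seed for each equation. This defines a random $w\in V\cap\{\pm1\}^N$.

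Every share has mean zero, and the slacks of any one equation have equal means by symmetry. Taking expectations in (2) and (3) gives $\mathbb Ew=\phi(\mathbf v)$.

By (2), a cell at location $(j,\theta)$ contributes
$$p_1H_\alpha(i_1)+p_2H_\alpha(i_2)+\tfrac1{12}\big(H_\alpha(i_1)+H_\alpha(i_2)\big)(p_1+p_2+s_1+s_1'+s_2+s_2')$$
to $w\cdot f_{j,\theta,\alpha}$. The shares cancel in the sum over $r_1,r_2\in\mathcal I$. So $w\cdot f$ is not random, and it equals $\phi(\mathbf v)\cdot f$, which is $0$ or $y_f|f|^2$. This proves the first property.

Divide the randomness into $R$ independent groups. Group $r$ holds the signs $s_{\chi,r}$ and the seeds of the cells with $|r_1|=r$. It affects only the cells with $r\in\{|r_1|,|r_2|,|r_3|\}$, which have at most $3N/R$ coordinates in total. Let $\xi^{(r)}$ be the restriction of $\xi$ to those coordinates. Changing group $r$ changes $\xi\cdot w$ by at most $c_r=2\sqrt{3N/R}\,|\xi^{(r)}|$.

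Each coordinate is affected by at most three groups, so $\sum_rc_r^2\le144N^2/R$. The bounded differences inequality (McDiarmid, 1989), with (4) and (1), gives
$$\Pr\big[\xi\cdot w>\xi\cdot\phi(\mathbf v)+\gamma\nu\big]\le\exp\Big(-\frac{2\gamma^2\nu^2R}{144N^2}\Big)\le\exp\Big(-\frac{\gamma^2R}{16200q^2}\Big)<\frac1{gT}.$$
A union bound over $\Xi$ proves the claim. ☐

We show that the point $z=\Lambda F+w\in Z_0$ is far from $\mathsf{CH}(X)$ by exhibiting a separating direction. Let $u=w+F/(bN)$. Since $|F|^2=qb\nu\le bN$, we have $|u-w|\le1/\sqrt N$. By Claims 5 and 10, $\Lambda y_f(u\cdot f)\ge2N$ for every $f$. As $|w-\xi(x)|\le3\sqrt N$, every $x\in X$ satisfies
$$u\cdot(z-x)\ \ge\ 2N\sum_f\big(1-y_f\lambda_f(x)\big)+N-w\cdot\xi(x)-3.$$
All terms of the sum are non-negative. There are two cases.

- If $x$ is assigned to $y$, then $w\cdot\xi(x)\le3\gamma\nu$.
- Otherwise some term of the sum is at least 1, while $w\cdot\xi(x)\le2N$.

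In both cases $u\cdot(z-x)\ge N-3\gamma\nu-3$. Since $|u|\le\sqrt N(1+1/N)$, the distance from $z$ to $\mathsf{CH}(X)$ is at least $(N-3\gamma\nu-4)/\sqrt N$. By (4), its square is at least
$$N-6\gamma\nu-8=N-\eta\nu/4-8\ge N-\eta\nu/2.\qquad ☐$$

### 3.5. From Zonotopes to Data

*Proof of Theorem 3.* Put $\varepsilon_0=\sqrt{N-\eta\nu}$ and $\varepsilon_1=\sqrt{N-\eta\nu/2}$. By (4), $\varepsilon_1-\varepsilon_0\ge\eta\sqrt N/(60q)$.

Let $n_0$ be the number of generators of $Z_0$, and let $S=\lceil600qn_0/\eta\rceil$. Multiply the generators by $S$ and round their entries to the nearest integers. Append $e_i\in\Re^{n_0}$ to the $i$-th generator, which makes them linearly independent. Rounding and appending move each generator by at most $\sqrt N$, and hence each point of the zonotope by at most $n_0\sqrt N$.

Choose an integer $\varepsilon$ between $S\varepsilon_0+2n_0\sqrt N$ and $S\varepsilon_0+3n_0\sqrt N$. Lemma 7 gives the first assertion.

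For the second, Lemma 8 also holds in the larger space, because projection does not increase Hausdorff distance. Since $S(\varepsilon_1-\varepsilon_0)\ge10n_0\sqrt N$, and hence $\varepsilon\le S\sqrt N$, the error is at least
$$S\varepsilon_1-n_0\sqrt N>\varepsilon+\tfrac12S(\varepsilon_1-\varepsilon_0)\ge\Big(1+\frac{\eta}{120q}\Big)\varepsilon.$$
Finally, $q\le g^{O(1)}$. ☐

*Proof of Theorem 1.* Choose $n=O(n_0)$ such that $\delta n$ is an integer and $n_0\le\min(\delta,1-\delta)n$. Let $\mathbf A$ have the $2n_0$ columns $\pm\delta n\,z_i$ and $n-2n_0$ zero columns. Every column of $\widetilde{\mathbf A}$ has the form $\sum_i\lambda_iz_i$ with $\lambda_i\in\{0,\pm1\}$. Every signed sum occurs, since there are at least $\delta n-n_0$ zero columns. Thus $\mathsf{CH}(\widetilde{\mathbf A})=Z$, and Theorem 3 applies. Adding a common integer to all entries makes them non-negative and only translates the averages. ☐

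*Proof of Corollary 2.* For membership in NEXP, write down $\widetilde{\mathbf A}$, guess the columns, and check each distance by convex quadratic programming (Kozlov et al., 1980). Hardness follows from Theorem 1. The nondeterministic time hierarchy theorem gives NP $\ne$ NEXP.

By the deterministic time hierarchy theorem, some $\mathcal L\in\mathrm{EXP}$ cannot be decided in time $O(4^{|I|})$. Apply Theorem 1 with $g=|I|$, and append zero rows until the input length $s$ is at least $g^C$. For some constant $c>0$ we have $s^c\le|I|$. An algorithm as described would return at most $gt$ if $I\in\mathcal L$, and more than $gt$ otherwise. It would decide $\mathcal L$ in time $O(2^{|I|})$, a contradiction. ☐

## 4. Hardness under the standard assumptions

If the standard assumptions hold with $\rho=36\sigma/\sqrt\delta$, then $\mathtt{ICR}(12\sigma/\sqrt\delta,\widetilde{\mathbf A})=k$. We show that lowering this tolerance by a constant factor makes the rank intractable.

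**Theorem 11.** *Fix $\mathcal L\in\mathrm{NEXP}$, an integer $k\ge1$ and a positive rational $\delta\le1/(k+1)$. Given $I$ and $g\ge2$, one can compute $\mathbf A,\varepsilon',t'$ in time $\mathrm{poly}(|I|,g)$ such that*

1. *$\mathbf A$ is generated from an LkP with $k$ vertices and satisfies the standard assumptions with $\rho=36\sigma/\sqrt\delta$;*
2. *$\varepsilon'\ge(1-1/g)\,\sigma/\sqrt{2\delta}$;*
3. *$\mathtt{ICR}(\varepsilon',\widetilde{\mathbf A})\le t'$ if $I\in\mathcal L$, and $\mathtt{ICR}(\varepsilon',\widetilde{\mathbf A})>gt'$ otherwise.*

**Remark:** For $k=1$ and $\delta=1/2$, the threshold $\sigma/\sqrt{2\delta}=\sigma$ is exact. Each column of $\widetilde{\mathbf A}$ then differs from the mean of the data by $(\mathbf A-\mathbf P)x/n$ for some $x\in\{\pm1\}^n$, and this has length at most $\sigma$. The mean is the midpoint of two complementary averages. So $\mathtt{ICR}(\sigma,\widetilde{\mathbf A})\le2$ for all such data.

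The proof multiplies the zonotope by a cube of such high dimension that $gt'$ points cannot approximate it appreciably better than its center does.

*Proof.* Apply Theorem 3 with $gk$ in place of $g$. After scaling by a polynomially bounded integer, we may assume that the error in its second case exceeds $\varepsilon+3$. Let
$$W=\Big\lceil\max\Big(2,\varepsilon,\sum_i|z_i|\Big)\Big\rceil,\qquad B=gn_0W^2.$$
Let $a$ be a polynomially bounded multiple of the numerator of $\delta$ with $a^2>2B^2\ln(gkt)$.

**The data.** We use three orthogonal blocks of coordinates. In the first, take $2a^2W^2$ copies of each $z_i/(2a^2W^2)$. In the second, which has dimension $a^2B^2$, take two copies of each $e_i/(2a)$. These
$$n_1=2a^2(B^2+n_0W^2)$$
vectors generate the product of $Z$ and the cube $[-1/a,1/a]^{a^2B^2}$, whose vertices have length $B$. Their matrix has spectral norm $1/(\sqrt2a)$: the second block attains this value, and the first does not exceed it.

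Let $n=n_1/\delta$ and $M_1=0$. Let $M_2,\dots,M_k$ be large multiples of distinct basis vectors in the third block. The data consist of

- the columns $\pm n_1z$ for each of the $n_1$ generators $z$, with latent point $M_1$;
- $n_1$ unperturbed columns at each of $M_2,\dots,M_k$;
- unperturbed columns at $M_1$, to bring the total to $n$.

Then $\|\mathbf A-\mathbf P\|=n_1/a$, so $\sigma^2/(2\delta)=B^2+n_0W^2$. Proximity holds exactly, and Separation holds once $|M_2|,\dots,|M_k|\ge7\rho\sqrt k$.

Put $t'=t+k-1$, and choose a rational $\varepsilon'>0$ with
$$B^2+(\varepsilon+1)^2\le\varepsilon'^2\le B^2+(\varepsilon+2)^2.$$
The second assertion follows from $\varepsilon'\ge B$ and $n_0W^2\le B^2/g^2$.

**Upper bound.** Let $I\in\mathcal L$, and take $X$ from Theorem 3. Choose the columns $(x,0,0)$, $x\in X$, and $M_2,\dots,M_k$ of $\widetilde{\mathbf A}$.

Consider an average which takes a fraction $\lambda$ of its points from $M_2,\dots,M_k$. It has the form $(z,\omega,\lambda M)$, where $z\in Z$, $\omega$ is in the cube, and $M\in\mathsf{CH}(M_2,\dots,M_k)$. (For $k=1$, $\lambda=0$ and the third block is absent.) The vector $\omega$ is a sum of at most $(1-\lambda)n_1$ vectors $\pm e_i/(2a)$, so
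$$|\omega|^2\le\|\omega\|_\infty\|\omega\|_1\le(1-\lambda)(B^2+n_0W^2).$$

Take $x\in\mathsf{CH}(X)$ within $\varepsilon$ of $z$. The point $((1-\lambda)x,0,\lambda M)$ is in the hull of the chosen columns. Its squared distance from the average is at most $(\varepsilon+\lambda W)^2+|\omega|^2$. If $\lambda\le1/W$, this is at most $(\varepsilon+1)^2+B^2$. If $\lambda>1/W$, it is at most
$$4W^2+B^2+n_0W^2-B^2/W\le B^2.$$

**Lower bound.** Let $I\notin\mathcal L$, and choose any $gt'\le gkt$ or fewer columns. Their first blocks lie in $Z$. By Theorem 3, some $z\in Z$ is at distance more than $\varepsilon+3$ from the hull of these first blocks. Let $x_0$ be the nearest point to $z$ in that hull.

Let $\omega$ be a uniformly random vertex of the cube. For the second block $\omega'$ of a chosen column, Hoeffding's inequality gives
$$\Pr[\omega\cdot\omega'>1]\le e^{-a^2/(2B^2)}<1/(gkt).$$
So we can fix $\omega$ with $\omega\cdot\omega'\le1$ for all chosen columns.

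Put $u=(z-x_0,\omega,0)$. The inner product of $u$ with $(z,\omega,0)\in\mathsf{CH}(\widetilde{\mathbf A})$ exceeds its inner product with every chosen column by at least $|u|^2-1$. The squared error is therefore at least
$$|u|^2-2>B^2+(\varepsilon+3)^2-2>\varepsilon'^2.\qquad ☐$$

### 4.1. Small values of the rank

The rank in the instances above is exponentially large. For small values the complexity is lower, and it can also be determined exactly. The proof is in the supplementary material.

**Theorem 12.** *For every rational $\delta\in(0,1)$, Smoothed-ICR with $t$ in unary is $\Sigma_2^p$-complete. This holds already for $t=1$.*

## 5. Conclusions

Computing the ICR of subset smoothed data is NEXP-complete, and the standard assumptions do not help once the tolerance drops below the noise level. Our lower bounds do not concern the tolerance $\rho/3$, at which the rank is promised to equal $k$. Theorem 1 allows constant slack in the tolerance, while Theorem 11 places the tolerance at the noise level. We do not know whether both features can be obtained together.

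# Supplementary Material

## A. Missing proof of Section 3.1

*Proof of Lemma 4.* Apply Fact A with $33h^2$ in place of $h$. Put
$$q=2|\Sigma|,\qquad J=2^{\ell+3}h^2q^6,\qquad T=2^{\ell+1}J,$$
so that $(J/2)^2=h^2q^6T$. Index the positions by $\mathbb Z_q$, and fix a bijection $(i,a)\mapsto\langle i,a\rangle$ from $\{1,2\}\times\Sigma$ to $\mathbb Z_q$.

Write the triples $(c,\omega,\mu)\in\mathbb Z_q\times\{0,1\}^\ell\times[J]$ as distinct names, choosing a polynomial length $m$ with $2^m\ge hqT+J$. Let $Y(c,i,Q)$ be the set of triples with first entry $c$ and $Q_i(\omega)=Q$.

A witness for a tuple $\mathbf v$ consists of $c\in\mathbb Z_q$, $\omega\in\{0,1\}^\ell$ and $S_1,S_2\subseteq\Sigma$ such that

- no pair in $S_1\times S_2$ is accepted on $\omega$;
- for $i\in\{1,2\}$ and $a\notin S_i$, the entry of $\mathbf v$ in position $\langle i,a\rangle+c$ lies in $Y(c,i,Q_i(\omega))$.

These conditions can be checked in polynomial time. Taking $S_1=S_2=\emptyset$ shows that $E\neq\emptyset$.

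(a) Let $F_1,F_2$ succeed on every $\omega$. For each of the $T$ choices of $(i,\omega,\mu)$, form the tuple whose entry in position $\langle i,F_i(Q_i(\omega))\rangle+c$ is $(c,\omega,\mu)$, for every $c\in\mathbb Z_q$. Let $\mathcal T$ be the set of these tuples.

Suppose $\mathbf v$ has witness $(c,\omega,S_1,S_2)$. The answers of $F_1,F_2$ are accepted, so $a=F_i(Q_i(\omega))\notin S_i$ for some $i$. In position $\langle i,a\rangle+c$, the tuple $\mathbf v$ then holds some $(c,\omega',\mu)$ with $Q_i(\omega')=Q_i(\omega)$. So does the member of $\mathcal T$ indexed by $(i,\omega',\mu)$.

(b) Choose $c$ such that the sets $C_j$ contain, counted with multiplicity, at most $hT$ triples with first entry $c$. Let $S_i(Q)$ be the set of $a\in\Sigma$ for which $C_{\langle i,a\rangle+c}$ contains more than half of $Y(c,i,Q)$. Counting these triples gives
$$\frac J2\sum_\omega\big(|S_1(Q_1(\omega))|+|S_2(Q_2(\omega))|\big)\le hT=2h\,2^\ell J.$$
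Hence for at least half of the $\omega$, the two sizes sum to at most $8h$, and their product is at most $16h^2$.

Suppose $S_1(Q_1(\omega))\times S_2(Q_2(\omega))$ contained an accepted pair for every $\omega$. Choosing each $F_i(Q)$ uniformly from $S_i(Q)$ would then succeed with probability at least $1/(32h^2)$, contradicting Fact A. So fix an $\omega$ for which it contains no accepted pair.

For $j=\langle i,a\rangle+c$ with $a\notin S_i(Q_i(\omega))$, let $U_j=Y(c,i,Q_i(\omega))\setminus C_j$. For the other positions, let $U_j=\{0,1\}^m\setminus C_j$. Each $U_j$ has at least $J/2$ elements. Every tuple in their product has the witness $(c,\omega,S_1(Q_1(\omega)),S_2(Q_2(\omega)))$. ☐

## B. Missing proof of Section 4.1

*Proof of Theorem 12.* The question is whether there exist at most $t$ subsets such that, for every subset, its average is within $\varepsilon$ of the hull of their averages. The last condition is a convex quadratic program of polynomial size. So the problem is in $\Sigma_2^p$.

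For hardness, start from a $\forall\exists$ formula in 3-CNF. Deciding whether such a formula is false is $\Sigma_2^p$-complete (Stockmeyer, 1976). Add one new universal variable to all clauses. This preserves the truth value and makes the clauses satisfiable.

Introduce one more universal sign as a reference, and call a variable true when it equals the reference. A clause now forbids two opposite patterns $\pm o^*$ for a vector $o$ of five signs. Equivalently, $o\cdot o^*=a_1+a_2+a_3$ has a solution in three new signs.

We obtain a non-zero integer matrix $\mathbf B$ with $N$ columns, of which the first $m$ correspond to the universal signs. The system $\mathbf Bw=0$ has a solution $w\in\{\pm1\}^N$. The formula is true exactly when every $x\in\{\pm1\}^m$ extends to such a solution.

Let $\beta$ be twice the sum of the squared entries of $\mathbf B$, and let $\mathbf G=\mathbf I-\mathbf B^T\mathbf B/\beta$. The eigenvalues of $\mathbf G$ lie in $[1/2,1]$. For $w\in\{\pm1\}^N$, we have $\mathbf Gw=w$ if $\mathbf Bw=0$, and $|\mathbf Gw|^2\le N-1/\beta$ otherwise.

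Put $\tau=1/(100\beta N)$ and $\tau'=(1+2\tau)^2-1$. Choose a rational $\varepsilon>0$ with
$$N+(m-1)\tau'\le\varepsilon^2<N+m\tau'.$$
Note that $m\tau'<1/4$.

Choose $n$ with $\delta n$ an integer and $2N+m\le\min(\delta,1-\delta)n$. The columns of $\mathbf A$ are $\delta n$ times the vectors $\pm\mathbf Ge_i$ for $i\le N$ and $2\tau e_i$ for $i\le m$, followed by zeros. Up to a common translation, the columns of $\widetilde{\mathbf A}$ are the points
$$\mathbf G\xi+\tau x,\qquad\xi\in\{0,\pm1\}^N,\quad x\in\{\pm1\}^m,$$
where $x$ is padded with zeros. If one such column is used alone, its squared error is
$$\max\big\{|\mathbf G(w-\xi)+\tau(x'-x)|^2:\ w\in\{\pm1\}^N,\ x'\in\{\pm1\}^m\big\}.$$

Suppose $\xi\ne0$. Take $x'=x$ and the better of two opposite solutions $\pm w$. This gives at least $N+|\mathbf G\xi|^2\ge N+1/4>\varepsilon^2$.

Now suppose $\xi=0$. A vector $w$ with $\mathbf Bw\neq0$ gives at most $N-1/\beta+5\tau N<\varepsilon^2$. For a solution $w$, the maximum over $x'$ is
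$$N+\tau'\,\big|\{i\le m:w_i=-x_i\}\big|.$$
So the error is at most $\varepsilon$ exactly when $-x$ does not extend to a solution. Hence $\mathtt{ICR}(\varepsilon,\widetilde{\mathbf A})=1$ exactly when the formula is false. ☐
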